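# On Neighborhood Products, Fusions, and Measurable Cardinals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neighborhood product $L_1\times_n L_2$ of two normal modal logics always contains their fusion $L_1\otimes L_2$. We determine when the two coincide, for all extensions of $\mathsf{K4}$ that do not contain $p\to\Box p$. Call $L$ *homogeneous* if, for any finitely many $L$-consistent formulas, there is a $T_1$ neighborhood frame for $L$ in which each of them is satisfiable at every point. Then the product is the fusion if and only if both factors are homogeneous. The "if" direction holds for all normal logics. It applies to $\mathsf{KD45}$, $\mathsf{S4.2}$, $\mathsf{S4.3}$, $\mathsf{Grz}$, $\mathsf{Grz.2}$ and $\mathsf{Grz.3}$, and a refinement axiomatizes $\mathsf{GL}\times_n\mathsf{GL}$. We also show that the question involves large cardinals already for tabular logics. For a certain eight-element poset, the statement that the topological product of its logic with the logic of the two-element chain is their fusion is equiconsistent with a measurable cardinal.

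## 1 Introduction

A neighborhood frame $\mathcal X=(X,\tau)$ assigns a filter $\tau(x)$ on $X$ to every point $x$. The formula $\Box\varphi$ is true at $x$ if the truth set of $\varphi$ belongs to $\tau(x)$. Kripke frames are a special case, and the frames validating $\mathsf{S4}$ are exactly the topological spaces.

**Products of frames.** In the product of two frames, $\Box_1$ is evaluated along rows and $\Box_2$ along columns. This construction is due to van Benthem, Bezhanishvili, ten Cate and Sarenac [2] for spaces and to Sano [16] for neighborhood frames. The logic of all products of an $L_1$-frame with an $L_2$-frame is written $L_1\times_nL_2$. Above $\mathsf{S4}$ it is called the topological product. The *full product* $L_1\times_n^+L_2$ has a third modality for the filters generated by rectangles. Aghamov, Kudinov, Nguyen and Piribauer [1] axiomatize it for $\mathsf T$ and for $\mathsf D$ using $(\mathsf{mix})=\Box p\to\Box_1\Box_2p\land\Box_2\Box_1p$.

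As stressed in [1], these products are attractive because they can combine two dimensions without forcing the two modalities to interact. We ask for which logics they really do so.

**Logics of products.** The equality $\mathsf{S4}\times_n\mathsf{S4}=\mathsf{S4}\otimes\mathsf{S4}$ was proved in [2]. Kudinov extended it to $\mathsf D$, $\mathsf T$ and $\mathsf{D4}$ [12]. For logics axiomatized by closed formulas and formulas $\Box p\to\Box^kp$, he showed [13] that the product is $L_1\otimes L_2+\Delta$, where
$$\Delta=\{d\to\Box_jd\mid d\text{ a closed formula in the language of }L_i,\ \{i,j\}=\{1,2\}\}.$$
At the other extreme, Kremer [11] determined when the topological product of Kripke complete extensions of $\mathsf{S4}$ equals their Kripke product. We know of no earlier criterion for equality with the fusion. Above $\mathsf{S4}$, we know of no earlier nontrivial instance other than $\mathsf{S4}\times_n\mathsf{S4}$.

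The difficulty is that the product ranges over *all* frames of its factors, including unfamiliar ones.

**Example 1.1.** Let the non-empty open subsets of $\mathbb N$ be the members of a free ultrafilter. Every set or its complement is dense and open, so this space validates $\mathsf{S4.1}$. On its square, let $p$ be true at $(x,y)$ iff $x<y$. Then $\Diamond_2(p\land\neg\Box_1p)$ is true everywhere, so $\Diamond_1\Box_2(\Diamond_1p\to\Box_1p)$ fails.

Products with $\mathsf{S4.1}$ are studied in [9, 14], and the last formula is an axiom of the system proposed in [9] for the square of $\mathsf{S4.1}$. Its soundness is verified there for spaces whose isolated points are dense. The example shows that it does not extend to all $\mathsf{S4.1}$-spaces. The conclusion that this square is not the fusion remains true, as we shall see.

**Contributions.** Our criterion concerns each factor separately. A frame is $T_1$ if $X\setminus\{x\}\in\tau(y)$ whenever $x\ne y$.

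**Definition 1.2.** A logic $L$ is *homogeneous* if for every finite set $\Phi$ of $L$-consistent formulas there is a $T_1$ $L$-frame in which each member of $\Phi$ is satisfiable at each point. The valuation may depend on the formula and on the point.

**Theorem 1.3 (Main result).** *Let $L_1,L_2$ be normal unimodal logics.*

1. *If both are homogeneous, then $L_1\times_nL_2=L_1\otimes L_2$.*
2. *If both extend $\mathsf{K4}$ and neither contains $p\to\Box p$, then the converse holds.*

No Kripke completeness or finite model property is assumed. We verify homogeneity for
$$\mathsf D,\ \mathsf T,\ \mathsf{D4},\ \mathsf{S4},\ \mathsf{KD45},\ \mathsf{S4.2},\ \mathsf{S4.3},\ \mathsf{Grz},\ \mathsf{Grz.2},\ \mathsf{Grz.3}$$
and for the logics $\mathsf{Ch}_n$ of the finite reflexive chains. So the product of any two of these is their fusion. Part 1 is a case of a transfer theorem (Theorem 4.4), which also gives $\mathsf{GL}\times_n\mathsf{GL}=\mathsf{GL}\otimes\mathsf{GL}+\Delta$. For consistent extensions of $\mathsf{Grz}$ or $\mathsf{GL}$, it shows that $\Delta$ accounts for all interaction once suitable constants are added to each factor.

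One might hope to replace homogeneity by a finite combinatorial test, at least for tabular logics. Our second result shows that ZFC cannot prove any such test correct, unless measurable cardinals are inconsistent.

**Theorem 1.4.** *There is an eight-element poset $F$, with logic $L_F$, such that the following holds for $L\in\{\mathsf{Ch}_2,\mathsf{S4}\}$.*

1. *If there is a measurable cardinal, then $L_F\times_nL=L_F\otimes L$.*
2. *If $L_F\times_nL=L_F\otimes L$, then there is an inner model with a measurable cardinal.*

The closest earlier result is due to G. and N. Bezhanishvili, Lucero-Bryan and van Mill [3]: a measurable cardinal exists iff some *normal* space has the logic of the four-element diamond. Theorem 1.4 imposes no separation axiom.

## 2 Preliminaries

We work in ZFC. Standard completeness results and Jankov–Fine formulas can be found in [5].

**Syntax.** Logics are normal and languages are countable. A formula is *closed* if it has no variables. We write $\Box^{\le n}\varphi=\varphi\land\Box\varphi\land\dots\land\Box^n\varphi$ and $\Box^+=\Box^{\le1}$. The fusion $L_1\otimes L_2$ is the least bimodal logic containing $L_i$ for $\Box_i$. In this section and in Sections 4.1–4.2 we allow propositional constants. They are not subject to substitution, their interpretation is part of the frame, and the two factors of a product have disjoint sets of constants.

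**Neighborhood semantics.** Frames are non-empty and filters may be improper. For $A\subseteq X$ put $\Box A=\{x\mid A\in\tau(x)\}$ and $\Diamond A=X\setminus\Box(X\setminus A)$. Any operator $\Box$ that preserves $X$ and finite intersections defines a frame.

A set $O$ is *open* if $O\subseteq\Box O$. Truth on $O$ then depends only on the valuation on $O$, so a non-empty open subset of an $L$-frame is an $L$-frame. In a $\mathsf{K4}$-frame every set $\Box^+A$ is open. A frame is *Hausdorff* if distinct points lie in disjoint open sets. Hausdorff frames are $T_1$.

**Satisfiability at a point.** Let $\mathrm{Sat}(\mathcal X,x)$ be the set of formulas true at $x$ under some valuation. A frame validates $L$ iff all these sets consist of $L$-consistent formulas. Transporting valuations gives:

**Lemma 2.1.** *Let $h\colon\mathcal P(X)\to\mathcal P(Y)$ be a surjective Boolean homomorphism preserving $\Box$ and the constants. If $x\in A\Leftrightarrow y\in h(A)$ for all $A$, then $\mathrm{Sat}(\mathcal X,x)=\mathrm{Sat}(\mathcal Y,y)$.*

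**Twins.** Let $w\in X$ and let $w'$ be a new point. For $Z\subseteq X$, put $\tilde Z=Z\cup\{w'\}$ if $w\in Z$, and $\tilde Z=Z$ otherwise. A *twin extension* of $\mathcal X$ at $w$ is a frame $\mathcal X_w$ on $X\cup\{w'\}$ in which $\mathcal X$ is an open subframe, $w'$ satisfies the same constants as $w$, and
$$w'\in\Box\tilde Z\iff w\in\Box Z\qquad(Z\subseteq X).$$
Thus sending $w'$ to $w$ is a bounded morphism, and $\mathrm{Sat}(\mathcal X,w)\subseteq\mathrm{Sat}(\mathcal X_w,w')$. We use three twin extensions. A set $A$ is a neighborhood of $w'$

- in $\mathcal X_w^\bullet$ iff $A\cap X\in\tau(w)$;
- in $\mathcal X_w^\circ$ iff $A\cap X\in\tau(w)$ and $w'\in A$ (defined when $w\in\Diamond\{w\}$);
- in $\mathcal X_w^{\mathrm{sw}}$ iff $A'\cap X\in\tau(w)$, where $A'$ is the image of $A$ under swapping $w$ and $w'$.

A frame *has $L$-twins* if at each point some twin extension is an $L$-frame.

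**Lemma 2.2.** *Let $\mathcal X$ be an $L$-frame and $w\in X$. Suppose that $\mathcal X$ is $T_1$, or that $\mathcal X\vDash\mathsf{K4}$ and $w\notin\Diamond(\Diamond\{w\}\setminus\{w\})$. Then $\mathcal X_w^{\mathrm{sw}}$ is an $L$-frame and $\mathrm{Sat}(\mathcal X_w^{\mathrm{sw}},w')=\mathrm{Sat}(\mathcal X,w)$.*

*Proof.* In both cases $O=\Box^+(X\setminus\{w\})$ and $O\cup\{w\}$ are open. So $O\cup\{w'\}$ is an open subframe of $\mathcal X^{\mathrm{sw}}_w$ isomorphic to $O\cup\{w\}$. ∎

**Boolean algebras.** The regular open subsets of a space $S$ form a complete Boolean algebra $RO(S)$, whose finite meets are intersections. *Sikorski's theorem* [18] says that a homomorphism from a subalgebra of a Boolean algebra into a complete Boolean algebra extends to the whole algebra. For an ultrafilter $U$, we read $\forall^Ux$ as "for all $x$ in some member of $U$".

## 3 Lower bounds on logics of products

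Each row of a product is a copy of the first factor, and the truth of a closed $L_1$-formula does not depend on the row. The same holds for columns. Hence
$$L_1\otimes L_2+\Delta\subseteq L_1\times_nL_2.\tag{1}$$
We now derive two necessary conditions for the product to be the fusion. To check consistency with the fusion we use Thomason's method of atomless algebras [19].

**Lemma 3.1.** *Suppose $p\to\Box p\notin L_2$. Let $a_1,a_2,a_3$ be pairwise disjoint elements of a countable $L_1$-algebra $\mathfrak A$, with $a_1,a_2\neq0$. Then $\mathfrak A$ embeds into the $\Box_1$-reduct of an $L_1\otimes L_2$-algebra in which $a_1\le\Diamond_2a_2$ and $a_3\le\Box_2a_3$.*

*Proof.* In the Lindenbaum algebra $\mathfrak B$ of $L_2$, the element $b=p\land\Diamond\neg p$ satisfies $0\ne b\le\Diamond\neg b$. In particular $\neg b\ne0$.

Let $e_1,\dots,e_k$ be the non-zero elements among $a_3$ and $\neg(a_1\lor a_2\lor a_3)$. Match $a_1,a_2,e_1,\dots,e_k$ with the partition of $\mathfrak B^{k+1}$ into $(b,0,\dots,0)$, $(\neg b,0,\dots,0)$ and the units of the remaining factors.

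Embed $\mathfrak A$ and $\mathfrak B^{k+1}$ into the algebras of locally constant functions from the Cantor space into them. These validate $L_1$ and $L_2$, respectively, and are countable and atomless. So there is a Boolean isomorphism between them that respects the matching. Transport $\Box_2$ along it. ∎

**Proposition 3.2.** *Let $L_1\supseteq\mathsf{K4}$ be consistent, let $p\to\Box p\notin L_2$, and suppose $L_1\times_nL_2=L_1\otimes L_2$. Then:*

1. *for every finite set $\Phi$ of $L_1$-consistent formulas, some $L_1$-frame $\mathcal X$ has $\Phi\subseteq\mathrm{Sat}(\mathcal X,x)$ for all $x$;*
2. *every $L_1$-frame has $L_1$-twins.*

*Proof.* By assumption, every formula consistent with the fusion is satisfiable in a product of an $L_1$-frame and an $L_2$-frame. Read unimodal formulas with $\Box_1$. Let $\mathfrak A$ be the square of the Lindenbaum algebra of $L_1$, with the valuation $p\mapsto(p,p)$.

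*Part 1.* Let $\varphi,\psi$ be $L_1$-consistent. Apply Lemma 3.1 to $a_1=(1,0)$, $a_2=(0,\varphi)$, $a_3=0$. The value of $\psi\land\Box_1^+\Diamond_2\varphi$ is at least $(\psi,0)\ne0$. So this formula is true at a point $(x,y)$ of some model on a product $\mathcal X\times\mathcal Y$.

Let $A$ be the set of points of $\mathcal X$ at which $\varphi$ is satisfiable. Then $x\in\Box^+A$, and this open subframe proves the claim for $\Phi=\{\varphi\}$. Moreover, both $\varphi$ and $\psi$ are satisfiable at $x$. So $\varphi\land\psi$ is consistent whenever they share no variables. For general $\Phi$, rename the variables apart and take the conjunction.

*Part 2.* Let $w$ be a point of an $L_1$-frame $\mathcal X$. By Lemma 2.2 we may assume $w\in\Diamond(\Diamond\{w\}\setminus\{w\})$, and hence $w\in\Diamond\{w\}$. Suppose that neither $\mathcal X_w^\bullet$ nor $\mathcal X_w^\circ$ validates $L_1$. Using disjoint variables, we find one formula $\alpha\in L_1$ and one valuation on $X\cup\{w'\}$ that refutes $\alpha$ at $w'$ in both frames.

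Let $\Gamma$ be the set of subformulas of $\alpha$. Let $\gamma$ be the conjunction of those members of $\Gamma$, and negations of members, that are true at $w$. Make a new variable $q$ true only at $w$. Then $w$ satisfies
$$\xi=q\land\Box^+\bigl(q\to\gamma\land\Diamond(\neg q\land\Diamond q)\bigr),$$
so $\xi$ is consistent. Apply Lemma 3.1 to $a_1=(\neg q,0)$, $a_2=(0,1)$, $a_3=(q,0)$, and give a further variable $r$ the value $(1,0)$. The value of
$$\xi\land\Box_2r\land\Box_1^+(\neg q\to\Diamond_2\Box_1\neg r)$$
is at least $(\xi,0)$. So this formula is true at a point $(z,y)$ of some model on a product $\mathcal Z\times\mathcal Y$.

Consider the model on $\mathcal Z$ given by row $y$. Passing to an open subframe containing $z$, we may assume that both boxed implications hold throughout this row. If $u\vDash\neg q$, then in some row $r$ is true at $z$ and $\Box_1\neg r$ is true at $u$. Thus $u\notin\Diamond\{z\}$. Consequently $q$ holds throughout $Q=\{z\}\cup\Diamond\{z\}$. The complement $P$ of $Q$ is open.

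We claim that, for $u\in Q$ and $\Box\psi\in\Gamma$,
$$Q\cup[\![\psi]\!]\in\tau(u)\iff w\vDash\Box\psi.\tag{2}$$
The direction from right to left holds because $u\vDash\gamma$. Suppose $w\nvDash\Box\psi$. Then all $q$-points satisfy $\Diamond\neg\psi$. Every point satisfying $\neg q\land\Diamond q$ therefore satisfies $\Diamond\neg\psi$ and lies in the open set $P$. So it belongs to $\Diamond(P\setminus[\![\psi]\!])$. By transitivity, so does $u$. This proves (2).

Now give the variables of $\alpha$, throughout $Q$, their values at $w'$. Truth on $P$ is unchanged.

- If $z\notin\Diamond\{z\}$, then $P\in\tau(z)$. By (2), $z$ now agrees on $\Gamma$ with $w'$ in $\mathcal X_w^\bullet$.
- If $z\in\Diamond\{z\}$, then $Q\subseteq\Diamond Q$. By induction, every $u\in Q$ now agrees on $\Gamma$ with $w'$ in $\mathcal X_w^\circ$. Indeed, if $w'\vDash\psi$, the step for $\Box\psi$ is (2). Otherwise $\Box\psi$ is false both at $w'$ and at $u$.

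In both cases the $L_1$-frame $\mathcal Z$ refutes $\alpha$, a contradiction. ∎

## 4 Upper bounds on logics of products

We first turn any frame with $L$-twins into an $L$-frame whose points can be treated independently (Section 4.1). We then build valuations on the product of two such frames (Section 4.2), and finally treat particular logics (Section 4.3).

### 4.1 Frames of transfinite pseudo-infinite sequences

Sequences that are eventually blank are used in [1, 12, 13] to unravel trees. Unravelling does not preserve arbitrary logics. We use transfinite sequences and a different neighborhood function, which preserves every formula valid in the twin extensions.

Fix a frame $\mathcal X$, a twin extension $\mathcal X_w$ for each $w\in X$, and an infinite regular cardinal $\lambda>|X|$. Let $S$ be the set of sequences $s\colon\lambda\to X\cup\{\star\}$ that have a last entry different from $\star$. Write $\ell(s)$ for that entry, and $st(s)$ for the least ordinal from which $s$ is constantly $\star$.

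A *cylinder of length $\alpha<\lambda$* consists of all members of $S$ with a given restriction to $\alpha$. The cylinders are a clopen base of an auxiliary Hausdorff topology without isolated points. In this topology every $S_w=\ell^{-1}(w)$ is dense. An intersection of fewer than $\lambda$ dense open sets is open, because $\lambda$ is regular. It is dense, because an initial segment can be extended into each of the sets in turn. We say that a property holds for *generic* $g\in S$ if it holds on a dense open set.

The map $C\cap S_w\mapsto C$, for clopen $C$, is a well-defined Boolean homomorphism. By Sikorski's theorem there are Boolean homomorphisms $\rho_w\colon\mathcal P(S)\to RO(S)$ with
$$\rho_w(S_w)=S,\qquad\rho_w(C)=C\ \text{ for clopen }C.$$
We have $\rho_w(\{s\})=\emptyset$, since this open set lies in every cylinder around $s$.

For $A\subseteq S$, $g\in S$ and $s\in S_w$, put
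$$A[g]=\{v\in X\mid g\in\rho_v(A)\},\qquad A[g,s]=\begin{cases}A[g]\cup\{w'\}&\text{if }s\in A,\\A[g]&\text{otherwise.}\end{cases}$$
Choose an ultrafilter $U_s$ on $S$ containing all dense open sets and all cylinders around $s$. Define the frame $\mathcal X^*$ on $S$ by
$$s\in\Box A\iff\forall^{U_s}g\ \ \bigl(w'\in\Box(A[g,s])\text{ in }\mathcal X_w\bigr),\qquad w=\ell(s).\tag{3}$$
This operator preserves $S$ and finite intersections. Constants are pulled back along $\ell$.

**Lemma 4.1.**

1. *Every cylinder $C$ is open in $\mathcal X^*$, so $\mathcal X^*$ is Hausdorff. If the valuation on $C$ is pulled back along $\ell$ from a valuation on $X$, then each $s\in C$ satisfies the same formulas as $\ell(s)$.*
2. *For $s\in S_w$ we have $\mathrm{Sat}(\mathcal X^*,s)=\mathrm{Sat}(\mathcal X_w,w')$.*

*Proof.* *Part 1.* Let $Z\subseteq X$ and $A=C\cap\ell^{-1}(Z)$. Then $\rho_v(A)$ is $C$ for $v\in Z$ and empty otherwise. So $A[g,s]=\tilde Z$ for $g,s\in C$. Since $C\in U_s$, we get $s\in\Box A$ iff $\ell(s)\in\Box Z$. Taking $Z=X$ shows that $C$ is open. The rest follows by induction on formulas.

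*Part 2.* We first show that for every $A\subseteq S$ and generic $g$,
$$(S\setminus A)[g]=X\setminus A[g],\qquad(\Box A)[g]=\Box(A[g]).\tag{4}$$
Each set $\rho_v(A)\cup\rho_v(S\setminus A)$ is dense and open. As $|X|<\lambda$, a generic $g$ lies in a cylinder $C$ that, for every $v$, is contained in $\rho_v(A)$ or in $\rho_v(S\setminus A)$. On $C$ the set $A[g]$ has a constant value $Z$, and the first equation holds.

For the second equation, fix $v\in X$ and put
$$H=\{s\in C\cap S_v\mid s\in A\Leftrightarrow v\in Z\}.$$
Then $\rho_v(H)=C$. For $s\in H$ and $g\in C$ we have $A[g,s]=\tilde Z$. By (3), $H\subseteq\Box A$ if $v\in\Box Z$, and $H\cap\Box A=\emptyset$ otherwise. Hence $\rho_v(\Box A)$ contains $C$ in the first case and misses $C$ in the second. This proves (4).

Now fix $s\in S_w$ and a valuation $V$ on $S$. Define valuations on $\mathcal X_w$ by $V_g(p)=V(p)[g,s]$. By induction on $\varphi$,
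$$\forall^{U_s}g\qquad[\![\varphi]\!]^V[g,s]=[\![\varphi]\!]^{V_g}.$$
On $X$, the steps for $\neg$ and $\Box$ are (4). At $w'$, the step for $\Box$ follows from (3), since $U_s$ is an ultrafilter. Thus every formula true at $s$ is satisfiable at $w'$.

Conversely, let $V'$ be a valuation on $\mathcal X_w$. Let $V(p)$ agree with $\ell^{-1}(V'(p)\cap X)$ off $s$, and contain $s$ iff $w'\in V'(p)$. All $\rho_v$ vanish on $\{s\}$, so $V_g=V'$ for every $g$. Hence $s$ and $w'$ satisfy the same formulas. ∎

**Corollary 4.2.** *Suppose that for every finite set $\Phi$ of $L$-consistent formulas there is a frame with twin extensions $\mathcal X_w\vDash L$ such that $\Phi\subseteq\mathrm{Sat}(\mathcal X_w,w')$ for all $w$. Then $L$ is homogeneous.*

### 4.2 The transfer theorem

We now allow points to differ, provided that closed formulas describe the difference.

**Definition 4.3.** $L$ is *weakly homogeneous* if each formula $\varphi$ can be assigned a closed formula $E\varphi$, with $\varphi\to E\varphi\in L$, so that the following holds. For every finite $\Phi$ and every $L$-consistent closed $d$, there is a $T_1$ $L$-frame in which $d$ is true somewhere and each $\varphi\in\Phi$ is satisfiable wherever $E\varphi$ is true.

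By Lemma 4.1, a frame with $L$-twins can be used in place of the $T_1$ frame.

**Theorem 4.4.** *If $L_1$ and $L_2$ are weakly homogeneous, then $L_1\times_nL_2=L_1\otimes L_2+\Delta$.*

*Proof.* Let $\Lambda=L_1\otimes L_2+\Delta$. By (1), it suffices to satisfy a given $\Lambda$-consistent formula $\varphi$ in a product. Let $n$ be its modal depth and $\Gamma$ its set of subformulas.

*Separating the modalities.* As usual for fusions [10], take a new variable $q_\psi$ for each $\psi\in\Gamma$. Let $\sigma$ be the substitution $q_\psi\mapsto\psi$. A *color* is a conjunction of literals, one for each $q_\psi$. Let $\theta_i$ be the conjunction of
$$q_{\neg\psi}\leftrightarrow\neg q_\psi,\qquad q_{\psi\land\psi'}\leftrightarrow q_\psi\land q_{\psi'},\qquad q_{\Box_i\psi}\leftrightarrow\Box_iq_\psi,\qquad q_c\leftrightarrow c$$
over the members of $\Gamma$ of these forms, where $c$ is $\bot$ or a constant of $L_i$. Then $\sigma\theta_i$ is a tautology.

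We define Boolean combinations $\pi_k$ of the $q_\psi$, closed $L_1$-formulas and closed $L_2$-formulas. Put $\pi_0=\top$. Given $\pi_k$, let $D_j^k$ be the set of conjunctions that assign a truth value to each closed $L_j$-formula used in $\pi_k$. For $d\in D_j^k$, let $\pi_k^d$ be the result of inserting these values. For $\{i,j\}=\{1,2\}$, a color $a$ and $d\in D_j^k$, consider the $L_i$-formula
$$\eta^k_{i,a,d}=a\land\Box_i^{\le n}(\theta_i\land\pi_k^d),$$
and put
$$\pi_{k+1}=\pi_k\land\bigwedge_{i,a,d}\bigl(a\land d\to E\eta^k_{i,a,d}\bigr).$$

By induction, $\sigma\pi_k\in\Lambda$. Indeed, if $\sigma\pi_k\in\Lambda$, then $\Lambda$ contains $d\to\sigma\pi_k^d$, and by $\Delta$ also $d\to\Box_i^{\le n}\sigma\pi_k^d$. So $\sigma a\land d$ implies $\sigma\eta^k_{i,a,d}$, which implies the closed formula $E\eta^k_{i,a,d}$.

Choose a color $a_0$ with conjunct $q_\varphi$, and $d_i\in D_i^{n+1}$, such that $\sigma a_0\land d_1\land d_2$ is $\Lambda$-consistent. The formula $a_0\land d_1\land d_2$ decides $\pi_{n+1}$. Since $\sigma\pi_{n+1}\in\Lambda$, it implies $\pi_{n+1}$.

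Let $\mathcal X_i$ be the frame given by Definition 4.3 for $d_i$ and the formulas $\eta^k_{i,a,d}$ with $k\le n$. Let $d_i$ be true at $w_i$. Form $\mathcal X_1^*$ and $\mathcal X_2^*$ with the twins of Lemma 2.2 and a common $\lambda$. By Lemma 4.1, $\mathcal X_i^*\vDash L_i$, and closed formulas have the same value at $s$ and at $\ell(s)$.

*Coloring the product.* We proceed by recursion on $\alpha<\lambda$. At stage $\alpha$ we color the points $(x,y)$ with $\min(st(x),st(y))=\alpha$. First, those with $st(x)=st(y)=\alpha$ receive $a_0$.

Next let $st(y)=\alpha$, and let $C$ be a cylinder of length $\alpha$ in the first factor. We choose a coloring $f$ of $X_1$ and give each $(x',y)$ with $x'\in C$ the color $f(\ell(x'))$. At most one $x\in C$ has $st(x)\le\alpha$. If there is none, $f$ is arbitrary.

If there is one, then $(x,y)$ already has a color $a$, and we require $f(\ell(x))=a$. The truth values of the $\pi_k$ at $(x,y)$ are already determined. If $\pi_1$ is true there, take the largest $k\le n$ such that $\pi_{k+1}$ is true there, and the $d\in D_2^k$ true at $y$. Then $E\eta^k_{1,a,d}$ is true at $\ell(x)$, and we choose $f$ so that $\eta^k_{1,a,d}$ is true at $\ell(x)$.

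Treat the columns with $st(x)=\alpha$ symmetrically. They meet the rows of this stage only in points that have already received $a_0$, so there is no conflict.

Interpret each variable $p\in\Gamma$ like $q_p$. By Lemma 4.1(1), and since $\pi_{k+1}$ implies $\pi_k$, we have for all $k\le n$:
$$\text{if }st(x)\le st(y)\text{ and }(x,y)\vDash\pi_{k+1},\text{ then }(x,y)\vDash\Box_1^{\le n}(\theta_1\land\pi_k).\tag{5}$$
The symmetric statement holds for $\Box_2$.

*Verification.* Let $G_k=\Box_1^{\le k}(\theta_1\land\pi_k)\land\Box_2^{\le k}(\theta_2\land\pi_k)$. We claim that $G_{k+1}\to\Box_iG_k$ is true everywhere for $k<n$.

Let $(x,y)\vDash G_{k+1}$, and let $C$ be the cylinder of length $\max(st(x),st(y))$ around $x$. The points $x'\in C$ with $(x',y)\vDash\Box_1^{\le k}(\theta_1\land\pi_{k+1})$ form a neighborhood of $x$. If such an $x'$ differs from $x$, then $st(x')>st(y)$, and the symmetric form of (5) gives $(x',y)\vDash G_k$. The point $(x,y)$ satisfies $G_k$ as well. This proves the claim for $i=1$, and $i=2$ is symmetric.

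Induction on $\psi\in\Gamma$ now shows that $G_k\to(\psi\leftrightarrow q_\psi)$ is true everywhere whenever $\psi$ has depth at most $k\le n$. The point $(w_1\star\star\cdots,\,w_2\star\star\cdots)$ satisfies $a_0\land d_1\land d_2$, hence $\pi_{n+1}$. By both forms of (5) it satisfies $G_n$. Since it satisfies $q_\varphi$, it satisfies $\varphi$. ∎

*Proof of Theorem 1.3.* A homogeneous logic is weakly homogeneous: take $E\varphi=\top$ if $\varphi$ is consistent and $E\varphi=\bot$ otherwise. Each of its closed formulas is equivalent to $\top$ or $\bot$, because $d$ and $\neg d$ cannot be satisfiable at the same point. So $\Delta$ lies in the fusion, and Part 1 follows from Theorem 4.4. Part 2 follows from Proposition 3.2 and Corollary 4.2, applied to each factor. ∎

Theorem 4.4 also applies when the product is not the fusion. Given $L$, recursively add a constant $e_\varphi$ for each formula $\varphi$ of the growing language. In each $L$-frame, interpret $e_\varphi$ as the set of points where $\varphi$ is satisfiable. Let $L^e$ be the logic of these expanded frames. It depends only on $L$, although we do not claim that it is effectively axiomatizable.

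**Corollary 4.5.**

1. *If each of $L_1,L_2$ is a consistent extension of $\mathsf{Grz}$ or of $\mathsf{GL}$, then $L_1\times_nL_2$ consists of the formulas of $L_1^e\otimes L_2^e+\Delta$ without new constants.*
2. *$\mathsf{GL}\times_n\mathsf{GL}=\mathsf{GL}\otimes\mathsf{GL}+\Delta$, with no constants added.*

*Proof.* In a $\mathsf{K4}$-frame with $w\in\Diamond(\Diamond\{w\}\setminus\{w\})$, making $p$ false only at $w$ refutes both the Grzegorczyk and the Löb axiom. So Lemma 2.2 supplies twins for all frames in question.

For Part 1, $L_i^e$ is therefore weakly homogeneous with $E\varphi=e_\varphi$. The reducts of its frames are exactly the $L_i$-frames.

For Part 2, let $E\varphi$ be the strongest closed consequence of $\varphi$, which exists by uniform interpolation for $\mathsf{GL}$ [17]. Take a transitive irreflexive forest with nodes of every finite height, and only of finite height, in which each node has infinitely many children of every smaller height. The cone of a node of height $k$ maps by a bounded morphism onto every finite rooted $\mathsf{GL}$-frame of height $k$. Height $k$ is expressed by the closed formula $d_k=\Box^{k+1}\bot\land\neg\Box^k\bot$. If $E\varphi$ is true at such a node, then $\varphi\land d_k$ is consistent, so $\varphi$ is satisfiable there. Every consistent closed formula is true at some node. Thus $\mathsf{GL}$ is weakly homogeneous. ∎

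### 4.3 Homogeneous logics

**Proposition 4.6.** *$\mathsf D$, $\mathsf T$, $\mathsf{D4}$, $\mathsf{S4}$, $\mathsf{KD45}$, $\mathsf{S4.2}$ and $\mathsf{S4.3}$ are homogeneous. $\mathsf{K4}$, $\mathsf{GL}$, $\mathsf{S5}$ and $\mathsf{S4.1}$ are not.*

*Proof.* We apply Corollary 4.2 to Kripke frames. We use $\mathcal X_w^\circ$ for the reflexive logics and $\mathcal X^\bullet_w$ for the others. These extensions preserve the respective frame conditions.

The first four logics are the logics of the tree $\mathbb N^*$ under the successor relation and its reflexive, transitive, and reflexive transitive closures. $\mathsf{S4.3}$ is the logic of $(\mathbb Q,\le)$. In each of these frames all cones are isomorphic. For $\mathsf{KD45}$ take an infinite cluster: every consistent formula is satisfiable at an irreflexive point that sees the whole cluster.

For $\mathsf{S4.2}$, choose a pointed Kripke frame satisfying each member of $\Phi$. In the direct product of infinitely many copies of each, keep the tuples that equal the distinguished point in all but finitely many coordinates. This is a confluent preorder whose projections are bounded morphisms. So each member of $\Phi$ is satisfiable everywhere.

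In $\mathsf{K4}$ and $\mathsf{GL}$, both $\Box\bot$ and its negation are consistent. A $T_1$ space validating $\mathsf{S5}$ is discrete.

For $\mathsf{S4.1}$ we use an argument of Hewitt [8]. A space is *resolvable* if it has two disjoint dense subsets. A space refutes $\mathsf{Grz}$ iff it has a non-empty resolvable subspace (see [4]). Suppose that the negated Grzegorczyk axiom, which is $\mathsf{S4.1}$-consistent, is satisfiable at every point of a space. Then a maximal disjoint family of non-empty resolvable subspaces has dense union. So the space is resolvable and refutes $\mathsf{S4.1}$. ∎

The next logics need a different argument, since their Kripke frames have maximal points.

**Proposition 4.7.** *$\mathsf{Grz}$, $\mathsf{Grz.2}$, $\mathsf{Grz.3}$ and all $\mathsf{Ch}_n$ are homogeneous.*

*Proof.* Say that a frame *realizes* a finite poset $B$ with root $r$ if it is $T_1$ and $\mathrm{Sat}(\mathcal X,x)=\mathrm{Sat}(B,r)$ for all $x$. It then validates the logic of $B$.

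Let $B_{k,1}$ be the two-element chain, and let $B_{k,d+1}$ be a root below $k$ disjoint copies of $B_{k,d}$. Any finitely many finite rooted posets are bounded morphic images of one $B_{k,d}$. For chains we can take $k=1$. Posets with a greatest element are also images of $B_{k,d}^\top$, obtained by adding a top. By the finite model property, it suffices to realize all $B_{k,d}$ and $B_{k,d}^\top$. ($\mathsf{Ch}_1$ is trivial.)

Lemma 4.1, applied to the one-point space with the twin $\mathcal X_w^\circ$, realizes $B_{k,1}$. Suppose that $\mathcal X$ realizes $B_{k,d}$. By Lemmas 2.2 and 4.1 we may assume that it is Hausdorff.

Let $N$ be the set of $k$-tuples of distinct points of $X$. For $\bar x\in N$, extend $\mathcal X$ by a point $o$, keeping $X$ open. The neighborhoods of $o$ are the sets $\{o\}\cup A$ with $x_1,\dots,x_k\in\Box A$. The truth of $\varphi$ at $o$ depends only on the variables at $o$ and on the subformulas of $\varphi$ true at each $x_i$. By the Hausdorff property these data can be chosen independently. So the same formulas are satisfiable at $o$ and at the root of $B_{k,d+1}$.

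If $k=1$, this extension is $\mathcal X^\circ_{x_1}$, and Lemma 4.1 completes the step. Let $k\ge2$. No point of $X$ is isolated, so we can choose free ultrafilters $e_x\supseteq\tau(x)$. For $A\subseteq N$ put
$$h(A)=\{x\mid\forall^{e_x}x_2\cdots\forall^{e_x}x_k\ (x,x_2,\dots,x_k)\in A\},$$
$$\Box A=\{\bar x\in A\mid x_1,\dots,x_k\in\Box h(A)\}.$$
The map $h$ is a surjective Boolean homomorphism that vanishes on finite sets. In particular the frame $N$ is $T_1$. If $x\in\Box h(A)$, then $x\in h(A)$ and $\Box h(A)\in e_x$. It follows that $h(\Box A)=\Box h(A)$. Now fix $\bar x$, and send $A$ to $h(A)$, with $o$ added iff $\bar x\in A$. Lemma 2.1 applies to this map. So $N$ realizes $B_{k,d+1}$.

Finally, let $\mathcal X$ realize $B=B_{k,d}$. Let $\mathcal X^\top$ be $\mathcal X$ with a new isolated point $\top$, added to every non-empty open set. Fix the variables at $\top$. On $X$, a subformula $\Box\psi$ is then false if $\psi$ fails at $\top$, and is evaluated as in $\mathcal X$ otherwise. The same holds for $B^\top$. Hence $\mathrm{Sat}(\mathcal X^\top,x)=\mathrm{Sat}(B^\top,r)$ for $x\in X$.

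On the topological sum $X\times\mathbb N$, choose an ultrafilter $e$ containing all dense open sets and all $X\times[n,\infty)$. Since $\mathsf{S4.1}$ is valid, $A\in e$ implies $\Box A\in e$. Put $\Box'A=\Box A$ for $A\in e$, and $\Box'A=\emptyset$ otherwise. This is a $T_1$ frame. For each $n$, send $A$ to $\{x\mid(x,n)\in A\}$, with $\top$ added iff $A\in e$. By Lemma 2.1, the frame realizes $B^\top$. ∎

## 5 A product of tabular logics and measurable cardinals

Let $F$ be the poset on $\{r,a,b,m_1,m_2,m_3,t,t'\}$ generated by
$$r<a<t,\qquad a<t',\qquad r<b<m_i<t\quad(i=1,2,3).$$
The cone $F_a$ of $a$ is a fork. The cone $F_b$ of $b$ is a diamond with three middle points. Let $\chi$ be the Jankov–Fine formula of $F$. It is satisfiable at a point of a preorder iff a bounded morphism maps the cone of that point onto $F$ and sends the point to $r$.

### 5.1 Homogeneity from a measurable cardinal

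We describe a topology by a finite monoid of ultrafilters, as is done for topologies on groups in [20].

A *free action* of a finite monoid $M$ on a non-empty set $X$ is a family of Boolean endomorphisms $h_m$ of $\mathcal P(X)$ with $h_1=\mathrm{id}$ and $h_mh_n=h_{mn}$. We require that, for each $x$, the ultrafilters $xm=\{A\mid x\in h_m(A)\}$ are pairwise distinct, and non-principal for $m\ne1$.

View $M$ as a Kripke frame in which $m$ sees all $mn$. Then $\Box A=\bigcap_mh_m(A)$ defines a $T_1$ frame $\mathcal X$. Lemma 2.1, applied to $A\mapsto\{m\mid A\in xm\}$, gives $\mathrm{Sat}(\mathcal X,x)=\mathrm{Sat}(M,1)$. Every formula satisfiable in $M$ is satisfiable at $1$, because $n\mapsto mn$ is a bounded morphism. So the logic of a monoid with a free action is homogeneous.

**Proposition 5.1.** *If there is a measurable cardinal $\kappa$, then $L_F$ is homogeneous.*

*Proof.* We construct two free actions and combine them.

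*The fork.* Let $M_1=\{1,l_1,l_2\}$ with $l_il_j=l_i$. By Sikorski's theorem, take a homomorphism $\rho\colon\mathcal P(\mathbb Q)\to RO(\mathbb Q)$ that fixes the clopen sets. Every open set is a union of clopen sets, so $\rho(A)$ contains every open subset of $A$.

Choose ultrafilters $p_x^1,p_x^2$ of $RO(\mathbb Q)$ containing all intervals $(x,x+\varepsilon)$ and all intervals $(x-\varepsilon,x)$, respectively. Put $h_{l_i}(A)=\{x\mid\rho(A)\in p_x^i\}$. Then $\rho(A)\subseteq h_{l_i}(A)$, so $\rho(A)\subseteq\rho h_{l_i}(A)$. Applying this to the complement of $A$ gives equality. Hence $h_{l_i}h_{l_j}=h_{l_i}$. The action is free, because $xl_1$ and $xl_2$ contain the respective intervals.

*The diamond.* Let $M_2=\{1,m_1,m_2,m_3,0\}$, where $0$ is a zero, $m_im_1=m_i$ and $m_im_2=m_im_3=0$. Let $U$ be a countably complete non-principal ultrafilter on $\kappa$, and let $Y$ be the set of triples of distinct elements of $\kappa$. For $B\subseteq Y$ put
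$$g(B)=\{\alpha\mid\forall^U\beta\,\forall^U\gamma\ (\alpha,\beta,\gamma)\in B\},\qquad h_{m_i}(B)=\{(\alpha_1,\alpha_2,\alpha_3)\in Y\mid\alpha_i\in g(B)\}.$$
Let $h_0(B)$ be $Y$ if $g(B)\in U$, and empty otherwise.

We have $gh_{m_1}=g$. Each of $gh_{m_2}(B)$, $gh_{m_3}(B)$ and $gh_0(B)$ is $\kappa$ if $g(B)\in U$, and empty otherwise. The action laws follow. For $y=(\alpha_1,\alpha_2,\alpha_3)$, the ultrafilter $ym_i$ is non-principal and concentrates on the triples beginning with $\alpha_i$. The ultrafilter $y0$ concentrates on no set of triples with a fixed first entry. So the action is free. All its ultrafilters are countably complete.

*The combination.* For $n\in M_1$ and $m\in M_2$, let $(x,y)(n,m)$ be the filter on $\mathbb Q\times Y$ generated by the rectangles $A\times B$ with $A\in xn$ and $B\in ym$. This is the product filter of [1], and here it is an ultrafilter.

Indeed, let $C\subseteq\mathbb Q\times Y$ have sections $C_{x'}\subseteq Y$, and put $A=\{x'\mid C_{x'}\in ym\}$. By countable completeness, some $B\in ym$ lies inside $C_{x'}$ for all $x'\in A$ and misses $C_{x'}$ for all other $x'$. Then $A\times B\subseteq C$, while $(\mathbb Q\setminus A)\times B$ misses $C$.

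These ultrafilters define Boolean endomorphisms with $h_{(n,m)}(A\times B)=h_n(A)\times h_m(B)$. The action laws hold on rectangles. They therefore hold on all sets, since the ultrafilters are generated by rectangles. So $M_1\times M_2$ acts freely, and so does its submonoid
$$M=\{(1,1)\}\cup(M_1\times\{0\})\cup(\{l_1\}\times M_2).$$
Its Kripke frame is $F$, with $a=(1,0)$, $b=(l_1,1)$, $t=(l_1,0)$, $t'=(l_2,0)$, and middle points $(l_1,m_i)$. ∎

### 5.2 An inner model from homogeneity

The poset $F$ was chosen for the following property.

**Lemma 5.2.** *A bounded morphism $f$ of $F$ onto $F_a$ fixes $a$ and sends $b$ to a maximal point. A bounded morphism $f$ of $F$ onto $F_b$ fixes $b$.*

*Proof.* In both cases $r$ goes to the root. In the first case $f(F_b)$ is a cone with a greatest element, so it is the single maximal point $f(t)$. Hence $f(F_a)$ contains both maximal points, and $f(a)=a$. In the second case $f(F_a)$ is a cone without three-element chains, so it contains at most one $m_i$. Hence $f(F_b)$ contains two of them, and $f(b)=b$. ∎

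**Lemma 5.3.** *Suppose that $\chi$ is satisfiable at every point of an $L_F$-space $\mathcal X$. Then there are nontrivial complete Boolean algebras $\mathbb A,\mathbb C$ and Boolean homomorphisms $h\colon\mathbb A\to\mathbb C$, $i\colon\mathbb C\to\mathbb A$ with $hi=\mathrm{id}$, such that $\ker h$ is dense in $\mathbb A$ and closed under countable joins.*

*Proof.* Let $\beta X$ be the Stone space of $\mathcal P(X)$. Identify $X$ with its dense set of principal ultrafilters. Let $R$ be the usual preorder: $uRv$ iff $\Box A\in u$ implies $A\in v$ for all $A$.

*Two retracts.* For $x\in X$, the cone $R(x)$ has at most eight elements. Otherwise $x$ would lie in the closures of nine disjoint sets, which $L_F$ forbids. Since $\chi$ is satisfiable at $x$, it is satisfiable there in the ultrafilter extension $(\beta X,R)$. So $R(x)$ maps onto $F$, and is therefore isomorphic to $F$.

Choose isomorphisms $w\mapsto s_w(x)$ from $F$ to $R(x)$. Extend each $s_w$ to a continuous map $\beta X\to\beta X$. Then $s_r=\mathrm{id}$. For each $A$, the equivalence
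$$\Box A\in s_w(u)\iff A\in s_v(u)\text{ for all }v\ge w$$
holds for principal $u$. Both sides define clopen sets, so it holds for all $u$. Thus $R(s_w(u))=\{s_v(u)\mid v\ge w\}$. In other words, $w\mapsto s_w(u)$ is always a bounded morphism of $F$ onto $R(u)$.

Let $K_0=\{u\mid R(u)=\{u\}\}$. All $s_w$ fix $K_0$ pointwise, and $s_t$ retracts $\beta X$ onto $K_0$. Put $K_a=s_a(\beta X)$ and $K_b=s_b(\beta X)$. Apply Lemma 5.2 at $u=s_a(x)$ and at $u=s_b(x)$, and extend by continuity. This gives
$$s_as_a=s_a,\qquad s_bs_b=s_b,\qquad s_b(K_a)\subseteq K_0.$$
Consequently $K_a\cap K_b=K_0$. The sets $K_0,K_a,K_b$ are retracts of $\beta X$, so they are compact and extremally disconnected. Their clopen algebras are complete, joins being closures of unions. For $c\in\{a,b\}$, the dense subset $s_c(X)$ of $K_c$ misses $K_0$. So $K_0$ is nowhere dense in $K_c$.

*Countable joins.* Let $C_n\subseteq K_a\setminus K_0$ and $D_n\subseteq K_b\setminus K_0$ be compact, for $n\in\mathbb N$. We claim that $\bigcup_nC_n$ and $\bigcup_nD_n$ have disjoint closures.

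By compactness, some $A_n\subseteq X$ belongs to every member of $C_n$ and to no member of $K_b$. Likewise, some $B_n$ belongs to every member of $D_n$ and to no member of $K_a$. The set
$$A=\bigcup_n\Bigl(A_n\setminus\bigcup_{k\le n}B_k\Bigr)$$
belongs to every member of every $C_n$. Every member of $D_k$ contains $B_k\setminus\bigcup_{n<k}A_n$, which is disjoint from $A$. This proves the claim.

For $c\in\{a,b\}$, let $O_c$ be the union of all sets $K_0\cap\overline{\bigcup_nC_n}$, where the $C_n$ are clopen in $K_c$ and miss $K_0$. The sets $O_a,O_b$ are open in $K_0$, and they are disjoint by the claim. So, for some $c$, there is a non-empty clopen $P\subseteq K_0$ that misses $O_c$.

Put $K=K_c\cap s_t^{-1}(P)$. This set is clopen in $K_c$, and $K\cap K_0=P$. Let $\mathbb A$ and $\mathbb C$ be the clopen algebras of $K$ and $P$. Put $h(C)=C\cap P$ and $i(D)=K\cap s_t^{-1}(D)$. The kernel of $h$ is dense because $P$ is nowhere dense in $K$. It is closed under countable joins because $P$ misses $O_c$. ∎

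We use the following consequence of the Dodd–Jensen core model theory [6]. *If a set-generic extension of $V$ contains an elementary embedding of $V$ into a transitive class that moves an ordinal, then there is an inner model with a measurable cardinal.* Otherwise the core model would be unchanged by set forcing, and would admit no such embedding in the extension. The next proof adapts the familiar disjointing argument for generic ultrapowers (see [7]).

**Lemma 5.4.** *If there are $\mathbb A,\mathbb C,h,i$ as in Lemma 5.3, then there is an inner model with a measurable cardinal.*

*Proof.* Let $G\subseteq\mathbb C$ be generic over $V$, and let $U=h^{-1}(G)$. Form the Boolean ultrapower of $V$ by $U$ [15]. Its elements are represented by functions $f\in V$ defined on maximal antichains of $\mathbb A$. The value $\|\varphi(f_1,\dots,f_k)\|$ is the join of all $a_1\land\dots\land a_k$ such that $\varphi(f_1(a_1),\dots,f_k(a_k))$ holds in $V$. By Łoś's theorem, a statement holds in the ultrapower iff its value is in $U$. The constant functions give an elementary embedding $j$, and membership is set-like.

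We show that the ultrapower is well-founded. Suppose that $c\in\mathbb C\setminus\{0\}$ forces ordinal-valued functions $\dot f_n$ to represent a descending sequence. For each $n$, choose a maximal antichain $\{c_{n\xi}\}_\xi$ below $c$ such that $c_{n\xi}$ decides $\dot f_n$ to be $f_{n\xi}$. The elements $i(c_{n\xi})$ are pairwise disjoint. So there is one ordinal-valued $f_n\in V$ with $i(c_{n\xi})\le\|f_n=f_{n\xi}\|$ for all $\xi$. Since $hi=\mathrm{id}$, the condition $c$ forces $f_n$ and $\dot f_n$ to represent the same element. Hence $c\le h\|f_{n+1}<f_n\|$.

All the elements $i(c)\land\neg\|f_{n+1}<f_n\|$ thus lie in $\ker h$, and so does their join. But $i(c)\notin\ker h$. Therefore
$$d=\bigwedge_n\|f_{n+1}<f_n\|\neq0.$$
Among all $n$ and $a\in\mathrm{dom}f_n$ with $a\land d\ne0$, choose a pair with $f_n(a)$ least. Some $a'\in\mathrm{dom}f_{n+1}$ meets $a\land d$. Then $f_{n+1}(a')<f_n(a)$, a contradiction.

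So we may identify the ultrapower with a transitive class. By density, there is a maximal antichain $\{a_\xi\}_{\xi<\mu}$ of $\mathbb A$ inside $\ker h$. The function $a_\xi\mapsto\xi$ represents an ordinal outside the range of $j$. Hence $j$ moves an ordinal. ∎

*Proof of Theorem 1.4.* Part 1 follows from Theorem 1.3 and Propositions 4.6, 4.7 and 5.1. For Part 2, Proposition 3.2(1) gives an $L_F$-space in which $\chi$ is satisfiable everywhere. Apply Lemmas 5.3 and 5.4. ∎

A single formula witnesses the dependence on set theory, and it does so for full products too.

**Corollary 5.5.** *Let $L\in\{\mathsf{Ch}_2,\mathsf{S4}\}$ and $\vartheta=\Diamond_1\Box_2\neg\chi$, with $\chi$ written in $\Box_1$. If there is a measurable cardinal, then $\vartheta$ belongs to neither $L_F\times_nL$ nor $L_F\times_n^+L$. If there is no inner model with a measurable cardinal, as in the constructible universe, then it belongs to both.*

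*Proof.* The two products contain the same formulas in $\Box_1,\Box_2$. By the proof of Proposition 3.2(1), $\vartheta$ is not in the fusion, which gives the first claim. If $\vartheta$ fails in a product, then $\chi$ is satisfiable at every point of a non-empty open subspace of the first factor. Lemmas 5.3 and 5.4 give the second claim. ∎

## 6 Conclusion

For extensions of $\mathsf{K4}$ not containing $p\to\Box p$, the neighborhood product is the fusion exactly when both factors are homogeneous. Many standard logics are homogeneous in ZFC, while for one tabular logic homogeneity has the consistency strength of a measurable cardinal.

We leave two questions open. The first is whether homogeneity remains necessary without transitivity. The second is for which homogeneous extensions of $\mathsf{S4}$ the full product equals $L_1\otimes L_2\otimes\mathsf{S4}+(\mathsf{mix})$. The valuations of Section 4.2 control rows and columns, but not rectangles.

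## References

1. R. Aghamov, A. Kudinov, M. T. Nguyen, J. Piribauer. On modal logics of full products of neighborhood frames. arXiv:2606.31852, 2026.
2. J. van Benthem, G. Bezhanishvili, B. ten Cate, D. Sarenac. Multimodal logics of products of topologies. *Studia Logica* 84, 2006.
3. G. Bezhanishvili, N. Bezhanishvili, J. Lucero-Bryan, J. van Mill. Characterizing existence of a measurable cardinal via modal logic. *J. Symbolic Logic* 86, 2021.
4. G. Bezhanishvili, R. Mines, P. Morandi. Scattered, Hausdorff-reducible, and hereditarily irresolvable spaces. *Topology Appl.* 132, 2003.
5. A. Chagrov, M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.
6. A. Dodd. *The Core Model*. Cambridge University Press, 1982.
7. M. Foreman. Ideals and generic elementary embeddings. In *Handbook of Set Theory*, Springer, 2010.
8. E. Hewitt. A problem of set-theoretic topology. *Duke Math. J.* 10, 1943.
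9. A. Kashchenko, A. Kudinov. Topological square of logic S4.1. arXiv:2607.13240, 2026.
10. M. Kracht, F. Wolter. Properties of independently axiomatizable bimodal logics. *J. Symbolic Logic* 56, 1991.
11. P. Kremer. Matching topological and frame products of modal logics. *Studia Logica* 104, 2016.
12. A. Kudinov. Modal logic of some products of neighborhood frames. *Advances in Modal Logic* 9, 2012.
13. A. Kudinov. On neighbourhood product of some Horn axiomatizable logics. *Logic J. IGPL* 26, 2018.
14. A. Kudinov. Topological product of modal logics with the McKinsey axiom. *Doklady Mathematics* 109, 2024.
15. R. Mansfield. The theory of Boolean ultrapowers. *Ann. Math. Logic* 2, 1971.
16. K. Sano. Axiomatizing hybrid products of monotone neighborhood frames. *Electron. Notes Theor. Comput. Sci.* 273, 2011.
17. V. Shavrukov. Subalgebras of diagonalizable algebras of theories containing arithmetic. *Dissertationes Math.* 323, 1993.
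18. R. Sikorski. *Boolean Algebras*. Third edition, Springer, 1969.
19. S. K. Thomason. Independent propositional modal logics. *Studia Logica* 39, 1980.
20. Y. Zelenyuk. *Ultrafilters and Topologies on Groups*. De Gruyter, 2011.
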